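# Input entropy and the type of instability set the readout error of modular E/I reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular excitatory–inhibitory (E/I) network can lose stability through its spectral bulk, at the edge of chaos, or through an outlier created by clustered excitation. We prove that the two routes have different computational costs. We study discrete-time networks of $N$ logistic neurons with block-Gaussian weights, read out linearly from $n$ randomly chosen neurons, where $N^\kappa\le n\le N^{1-\kappa}$ and $\kappa>0$ is arbitrarily small. Suppose that the input comes from uniformly hyperbolic systems of total entropy $h$, that it is encoded with constant norm, and that the population statistics are at a stable fixed point. At distance $\epsilon$ below the edge of chaos, the least mean-square error for a nonconstant polynomial of the current input then decays in $n$ with exponent $1+(1+o(1))\epsilon/h$, where $o(1)$ refers to $\epsilon\to0$. At the edge the error has order $1/(n\log n)$. The lower bound holds for every nonconstant target. In contrast, for any $\delta>0$ and a sufficiently weak bulk, polynomial targets have expected error at most $N^\delta(n^{-2}+N^{-1})$. This holds for every bounded input and bounded mean connectivity, including at and beyond the outlier instability.

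## I. Introduction

A random recurrent network turns the history of its input into a pattern of activity, from which a trained linear readout extracts a prediction [1]. Such reservoirs are often placed near the edge of chaos, where their memory is long [2]. How much accuracy this memory costs is a basic question about the method.

Giannakakis, Buendía, Vinogradov and Levina [3] recently showed that making excitation more modular than inhibition creates a second instability, carried by a spectral outlier. Their simulations gave the best forecasts near this instability. Near the edge of chaos, performance deteriorated earlier than mean-field theory predicted. The shift grew with the number of attractors being forecast and decreased with network size. They left the theory of finite networks under chaotic input open.

Existing results do not quantify these effects. Approximation theorems show that suitable reservoirs can solve such tasks [4], and give upper bounds based on Monte Carlo sampling [5]. Faster rates for independent random features are tied to kernel eigenvalues [6]. Power-law spectra of recurrent representations have been studied numerically and by mean-field methods [7, 8]. Slowly contracting filters increase the dimension of a chaotic signal [9], and simulations show that weak contraction can harm reservoir performance [10, 11]. To our knowledge, matching upper and lower bounds on the readout error near the edge of chaos have not been published.

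Here we obtain such bounds for finite, discrete-time networks that reuse their Gaussian weights at every step. For constant-norm hyperbolic inputs and stable population statistics, the error of a readout from $n\le N^{1-\kappa}$ neurons is governed by the variable $\epsilon\log n/h$. We then show that, when the bulk is weak, an outlier instability leaves a strictly faster rate available. The proofs build on the branching-process representation of compositional kernels due to Liang and Tran-Bach [12] (see also [13]), and on Gaussian conditioning [14].

## II. Results

We divide $N$ neurons into a fixed number $P$ of groups of size $N_0=N/P$. A group is an E or I population of one module, split further if its neurons receive different inputs. For $i$ in group $a$ and $j$ in group $b$,

$$W_{ij}=\frac{w_{ab}}{N_0}+\frac{\sigma_{ab}z_{ij}}{\sqrt{N_0}},\tag{1}$$

with independent standard Gaussian $z_{ij}$. This is the block-Gaussian model of [3], in the normalization of its Supplementary Section IIIB. The modularities $r_E,r_I$ enter through $w$ and $\sigma$. The dynamics are

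$$y_i(t)=\sum_jW_{ij}x_j(t-1)+\bar u_a(t)+V_i\cdot u_a(t),\qquad x_i=\phi(y_i),\qquad \phi(y)=\frac1{1+e^{-y}}.\tag{2}$$

The input weights $V_i$ are independent standard Gaussian vectors in $\mathbb R^d$, with $d\ge3$. We assume $|u_a|\le U$. The first coordinate of $u_a$ is a constant $u_0>0$, which gives each neuron a random bias.

A *trial* consists of an input sequence and independent initial values $y_i(0)\sim\mathcal N(m_a,v_a)$. It lasts $T=\lceil(\log N)^{3/2}\rceil$ steps. The weights are the same in all trials. We sample a set $I$ of $n$ neurons uniformly with replacement. For a target $f$, define

$$\mathcal E_n(f)=\min_\beta\ \mathbb E_{\rm trial}\Big(f-\beta_0-\sum_{i\in I}\beta_ix_i(T)\Big)^2.\tag{3}$$

This is the error after unlimited training, with no restriction on the readout weights.

### A. Near the edge of chaos, input entropy controls the error

Our first theorem has two assumptions. Write $\langle\cdot\rangle_a$ for the average under $\mathcal N(m_a,v_a)$.

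**Assumption A (chaotic input).** The input is $u_a(t)=u_a(\tau^t\omega)$ with $\omega\sim\nu$. Here $\tau$ is a diffeomorphism restricted to a topologically mixing, locally maximal hyperbolic set $\Omega$. The measure $\nu$ is the equilibrium state of a Hölder potential, with Kolmogorov–Sinai entropy $h>0$. The joint observation $u=(u_1,\dots,u_P)$ is Hölder and injective. Each $|u_a|$ and each $\bar u_a$ is constant.

This includes the physical measure of a smooth mixing hyperbolic attractor. Constant norm can be arranged by appending a normalizing coordinate.

**Assumption B (stable population statistics).** Every $\sigma_{ab}$ is positive. The pair $(m,v)$ is a fixed point of

$$m_a\mapsto\bar u_a+\sum_bw_{ab}\langle\phi\rangle_b,\qquad v_a\mapsto|u_a|^2+\sum_b\sigma_{ab}^2\langle\phi^2\rangle_b,\tag{4}$$

at which the Jacobian has spectral radius less than one.

Let $\chi=e^{-\epsilon}$ be the Perron eigenvalue of the matrix $A_{ab}=\langle\phi'^2\rangle_a\sigma_{ab}^2$. The mean-field edge of chaos is $\epsilon=0$ [15]. Define

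$$F_\epsilon(k)=\frac{\epsilon}{e^{\epsilon k}-1},\qquad F_0(k)=\frac1k.$$

**Theorem 1.** *Fix an input satisfying A, a compact set $\mathcal K$ of parameters $(w,\sigma,m,v)$ satisfying B, and numbers $\kappa\in(0,\frac12)$ and $\delta\in(0,h)$. There is $\epsilon_0>0$ such that the following hold as $N\to\infty$, uniformly over $N^\kappa\le n\le N^{1-\kappa}$ and over parameters in $\mathcal K$ with $0\le\epsilon\le\epsilon_0$. The constants $c,C>0$ may depend on the target.*

*(i) For every nonconstant $f\in L^2(\nu)$, evaluated at $\tau^T\omega$, with probability tending to one,*
$$\mathcal E_n(f)\ge\frac cn\,F_\epsilon\Big(\frac{\log n}{h-\delta}\Big).$$

*(ii) For every polynomial $f$ in the current input $u_a(T)$ of one group,*
$$\mathbb E\,\mathcal E_n(f)\le\frac Cn\,F_\epsilon\Big(\frac{\log n}{h+\delta}\Big).$$

*(iii) Let $f$ be as in (i). Suppose that a linear readout uses all $N$ neurons and is computed, by any rule, from $V$ and the inputs, targets and activity of $n$ training trials. With probability tending to one, its error is at least $\frac cN F_\epsilon\big(\frac{\log n}{h-\delta}\big)$.*

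Part (ii) covers one-step forecasting when the map is polynomial in the observed coordinates, as for toral automorphisms and the solenoid. For fixed $0<\epsilon\le\epsilon_0$, parts (i) and (ii) give, in their respective senses,

$$n^{-1-\epsilon/(h-\delta)}\lesssim\mathcal E_n\lesssim n^{-1-\epsilon/(h+\delta)}.\tag{5}$$

At $\epsilon=0$ they give $\mathcal E_n\asymp1/(n\log n)$. At the edge of chaos, the optimal readout therefore improves on the Monte Carlo rate $1/n$ by only a logarithm.

The mechanism is as follows. The input has about $e^{hk}$ typical histories of length $k$, and $n$ neurons can cancel the unwanted traces of about $n$ histories. Whatever the bulk remembers from more than $k=\log n/h$ steps ago acts as noise. This noise has variance of order $F_\epsilon(k)$, and the readout can only average it.

### B. Attractors add their entropies at every incomplete modularity

A product of $S$ independent hyperbolic systems of the above kind is again such a system, with $h=h_1+\dots+h_S$. Theorem 1 thus applies to simultaneous forecasting, however the inputs are assigned to groups.

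Assumption B holds for the balanced matrices of [3] with $r_E,r_I<1$, provided that $\chi\le1$ and the outlier lies in the spectral disk. To check this, take $\bar u=0$ and equal input norms. The rows of $w$ sum to zero, and its only possible nonzero eigenvalue is $\lambda_{\rm ot}\propto r_E-r_I$. The rows of $(\sigma_{ab}^2)$ have a common sum $\lambda_{\rm sr}^2$. Hence (4) has a fixed point with $m=0$ and a common variance $v$, at which the Jacobian is block triangular.

The inequality $x\operatorname{sech}^2x\le\tanh x$ for $x\ge0$ gives $0\le v\,\partial_v\langle\phi^2\rangle\le\langle\phi^2\rangle$. Since $v>\lambda_{\rm sr}^2\langle\phi^2\rangle$, the variance block is stable. The mean block has spectral radius $|\lambda_{\rm ot}|\langle\phi'\rangle$. This is less than one if $|\lambda_{\rm ot}|\le\lambda_{\rm sr}$ and $\chi=\lambda_{\rm sr}^2\langle\phi'^2\rangle\le1$.

Near the edge, the error exponent is therefore

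$$1+\frac{(1+o(1))\,\epsilon}{h_1+\dots+h_S}.$$

To this order, recurrent and input modularity matter only through $\epsilon$. An isolated module driven by its own attractor would have $h_s$ in the denominator. Any fixed positive cross-talk brings in the whole sum, although $\epsilon_0$ depends on its strength.

The crossover to critical behavior occurs at $\epsilon\approx h/\log n$. This width grows with the number of attractors and shrinks slowly with readout size, in qualitative agreement with the shift observed in [3].

### C. With a weak bulk, an outlier instability preserves a faster rate

The second theorem needs neither assumption. In particular, $\bar u_a(t)$ may drive the population rates, and these may be slow, multistable or chaotic.

**Theorem 2.** *For every $\delta>0$ there is $\sigma_0>0$, depending only on $\delta,P,d,u_0,U$, with the following property. Let $0\le\sigma_{ab}\le\sigma_0$, let $w,\bar u,m,v$ be bounded uniformly in $N$, and let the input be any process with $|u_a|\le U$. Let $f$ be a fixed polynomial in $u_a(T)$, or the mean rate of a group at time $T$. Then, for large $N$ and all $n\ge2$,*
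$$\mathbb E\,\mathcal E_n(f)\le N^\delta\big(n^{-2}+N^{-1}\big).$$

For $N^\kappa\le n\le\sqrt N$, this gives an exponent arbitrarily close to two. For small $\delta$, it improves on the edge of chaos by a power of $n$ throughout the range of Theorem 1.

The threshold $\sigma_0$ does not depend on the mean connectivity. When $r_E>r_I$, the modular modes have multiplier $\lambda_{\rm ot}\langle\phi'\rangle$, which can be tuned through one while the bulk stays weak. Their relaxation time then diverges while the bound remains valid. If the matrix is normalized by its leading eigenvalue, as in [3], any fixed $r_E>r_I$ gives $\sigma=O(N^{-1/2})$. The weak-bulk condition then holds automatically for large $N$.

## III. Discussion

Both instabilities produce long timescales, but they affect a linear readout differently. The bulk spreads its memory over a number of activity patterns that grows exponentially, at a rate given by the entropy of the input. An outlier stores memory in a few population variables. This gives a possible reason for the advantage of clustered excitation and uniform inhibition reported in [3].

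The exponent also has a geometric interpretation. The mean-field conditional Lyapunov exponent is $\Lambda=-\epsilon/2$. The Kaplan–Yorke heuristic used in [9, 11] suggests that the driven state has dimension about $D=h/|\Lambda|$. Our exponent is then $1+2/D$ to leading order. The proofs do not use this heuristic.

The theorems have several limits. They concern discrete time and Gaussian blocks, so Dale's law is imposed only on the mean weights. Theorem 1 does not cover the Lorenz flow, or the larger mean weights that leading-eigenvalue normalization produces in the bulk-dominated phase. We bound the driven error and make no claim about closed-loop divergence times. Finally, the lower bounds require either the readout or the training set to have size at most $N^{1-\kappa}$. Reading all neurons after unlimited training remains open.

## IV. Methods

### Conventions

Constants $c,C>0$ do not depend on $N,n,k$ or on the point of $\mathcal K$. An event has *overwhelming probability* if it fails with probability smaller than every inverse power of $N$. We write $\preceq$ for the order on positive semidefinite matrices.

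### Gaussian tools

**(G1)** A $\Lambda$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\operatorname{Var}G\le\Lambda^2$ and $\mathbb P(G\le\mathbb EG-t)\le e^{-t^2/2\Lambda^2}$.

**(G2)** Let $Y,Y'$ be jointly Gaussian, each with law $\mathcal N(m,v)$, and with correlation $\Gamma$. Then $\mathbb E\phi(Y)\phi(Y')=\sum_pc_p^2\Gamma^p$, where the $c_p$ are the normalized Hermite coefficients of $\phi(m+\sqrt v\,\cdot)$. Moreover, $\sum_ppc_p^2=v\,\mathbb E\phi'(Y)^2$ and $\sum_pp(p-1)c_p^2=v^2\,\mathbb E\phi''(Y)^2$.

**(G3)** Let a standard Gaussian matrix $z$ be applied to successive vectors, each chosen from the earlier products and from randomness independent of $z$. Conditionally on this information, $z$ is standard Gaussian on the orthogonal complement of those vectors [14]. We always apply $z$ separately to the restriction of a state to each group.

### Hyperbolic inputs

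We use the following standard facts [16, 17]. A Bowen ball $B_k(\omega,r)$ consists of the points whose orbits stay within $r$ of that of $\omega$ for $k$ steps.

**(H1)** There is a Hölder function $\varphi$ with $\int\varphi\,d\nu=-h$ such that, for each small $r$, $\nu(B_k(\omega,r))\asymp\exp\sum_{t<k}\varphi(\tau^t\omega)$.

**(H2)** The probability that $k^{-1}\sum_{t<k}\varphi(\tau^t\omega)$ differs from $-h$ by a fixed amount is exponentially small in $k$.

**(H3)** Two orbits that stay sufficiently close for $|t|\le j$ are within $Ce^{-cj}$ at time zero.

**(H4)** The measure $\nu$ has no atoms and is the continuous image of a stationary finite-alphabet process. Conditioning on the symbols before any time multiplies the probability of an event in the remaining symbols by at most a constant $C_0$.

## Supplementary information

### S1. Counting input histories

Call $\omega,\omega'$ *near* if $\max_a|u_a(\tau^t\omega)-u_a(\tau^t\omega')|\le\eta$ for all but at most $\eta k$ of the times $0\le t<k$.

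**Lemma 1.** *Under A, for every $\delta>0$ there are $\eta,c>0$ such that the following hold for large $k$.*

*(a) At most $e^{(h+\delta)k}$ disjoint cells cover all but $e^{-ck}$ of the measure. Within each cell, each of the inputs at times $0,\dots,k-1$ varies by at most $e^{-ck}$.*

*(b) There is a set $\Omega_k$ of measure at least $1-e^{-ck}$ in which the points near any given $\omega$ have measure at most $e^{-(h-\delta)k}$.*

*(c) For every $j\ge1$, the probability that $\omega$ is near $\tau^j\omega$ is at most $e^{-ck}$.*

*Proof.* Fix a small $r$ and $\delta'\ll\delta$. Let $\Omega_k$ be the set where the average in (H2) is within $\delta'$ of $-h$.

(a) Put $j=\lceil\delta'k\rceil$ and $k'=k+2j$. By (H1), a maximal $(k',r)$-separated subset of $\Omega_{k'}$ has at most $Ce^{(h+\delta')k'}$ points. Its Bowen balls cover $\Omega_{k'}$. Make them disjoint and apply $\tau^j$. The bound on the variation follows from (H3) and Hölder continuity.

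(b) By injectivity and compactness, for small $\eta$, inputs within $\eta$ come from points within $r/2$. Classify the points near $\omega$ by their exceptional times and, at each such time, by their element of a fixed finite partition of diameter at most $r$. For small $\eta$ there are at most $e^{\delta'k}$ classes. A class that meets $\Omega_k$ lies in a Bowen ball centered in $\Omega_k$, so its measure is at most $Ce^{-(h-\delta')k}$.

(c) We first find $r'$ and $L$ with the following property. For every $j\ge1$, the event $\{\operatorname{dist}(\tau^{-j}\omega,\omega)\le r'\}$ is contained in an event that depends only on the symbols up to time $L$ and has conditional probability at most $1/16$ given those before $-L$.

Choose $r_1$ so that all balls of radius $3r_1$ have measure at most $1/(16C_0)$. Choose $L_1$ so that the cylinders on $[-L_1,L_1]$ have diameter at most $r_1$. For $j>2L_1$, use the event that the cylinders of $\omega$ and $\tau^{-j}\omega$ are within $r_1$. The second cylinder is determined before time $-L_1$, so (H4) gives the bound.

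For the finitely many $j\le2L_1$, the fixed points of $\tau^j$ form a null set. For small $r'\le r_1$ and large $L\ge L_1$, the cylinders on $[-L,L]$ that meet the event therefore have total measure at most $1/(16C_0)$. Again (H4) applies.

For small $\eta$, nearness forces the shifted event to occur at half or more of the times in some residue class modulo $2L+1$. For a class of $l$ times, this has probability at most $2^l16^{-l/2}=2^{-l}$. ∎

### S2. The mean-field kernel is an average over trees

Assume A and B. A *state* is a pair $\alpha=(\theta,t)$ of a trial and a time. Write $\alpha-s=(\theta,t-s)$ and $q_a=\langle\phi^2\rangle_a$.

Define $Q_a(\alpha,\alpha')=\mathbb E\phi(Y)\phi(Y')$, where $Y,Y'$ are jointly Gaussian with marginal law $\mathcal N(m_a,v_a)$. Their covariance is

$$u_a(\alpha)\cdot u_a(\alpha')+\sum_b\sigma_{ab}^2Q_b(\alpha-1,\alpha'-1)$$

if $t,t'\ge1$, and $v_a\mathbf 1_{\alpha=\alpha'}$ otherwise. Thus $Q_a(\alpha,\alpha)=q_a$.

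Following [12], we read (G2) as a branching rule. A node of type $a$ has $p$ offspring with probability $c_{a,p}^2/q_a$. Each is independently a terminal *mark*, with probability $|u_a|^2/v_a$, or a node of type $b$, with probability $\sigma_{ab}^2q_b/v_a$. These probabilities sum to one by (4).

Let $Z_s$ count the nodes at depth $s$, and let $I_{s,a}$ count the marks attached to those of type $a$. Let $H$ be the greatest depth of a node with offspring, with $H=-1$ if there is none and $H=\infty$ for an infinite tree. Put $\Gamma_a(\alpha,\alpha')=u_a(\alpha)\cdot u_a(\alpha')/|u_a|^2$. Induction on $\min(t,t')$ gives

$$Q_a=q_a\,\mathbb E_aK,\tag{6}$$

where the root has type $a$, $K(\alpha,\alpha)=1$, and, for $\alpha\ne\alpha'$,

$$K(\alpha,\alpha')=\mathbf 1_{H<\min(t,t')}\prod_{s,b}\Gamma_b(\alpha-s,\alpha'-s)^{I_{s,b}}.$$

For each tree, $K$ is positive semidefinite. It is a product of correlation kernels on the states with $t>H$, and the identity on the others.

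Call a tree *rich* if $Z_k>0$ and $\min_aI_{s,a}\ge R$ at all but at most $\eta k/2$ of the depths $s<k$.

**Lemma 2.** *Let $0\le\epsilon\le1$.*

*(a) $\mathbb P_a(Z_k>0)\asymp F_\epsilon(k)$ for $k\ge1$, and $\mathbb E_a\sum_bI_{s,b}\le C$ for every $s$.*

*(b) For fixed $R$ and $\eta$, $\mathbb P_a(Z_k>0,\ \text{not rich})\le e^{-ck}$ for large $k$.*

*Proof.* (a) This is a uniform form of the classical survival estimate [18]. By (G2), the mean offspring matrix is $A_{ab}q_b/q_a$. Its Perron eigenvalue is $\chi\le1$, and its entries are bounded above and below. This gives the bound on marks.

Let $\xi_k$ be the average of the probabilities $\mathbb P_a(Z_k>0)$ under the normalized left Perron vector. Offspring numbers have bounded second moments, and two children of any prescribed type occur with probability at least $c$. Inclusion–exclusion therefore gives

$$\chi\xi_k-\xi_{k+1}\asymp\xi_k^2,\qquad\mathbb P_a(Z_{k+1}>0)\asymp\xi_k.$$

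It follows that $1/\xi_{k+1}-1/(\chi\xi_k)\asymp1$. Since $\xi_0=1$, we obtain $1/\xi_k\asymp\sum_{j=0}^k\chi^{-j}\asymp1/F_\epsilon(k)$.

(b) Fix a large integer $z$. A generation of at most $z$ nodes has no offspring with probability at least $c^z$. Surviving through more than $\eta k/8$ such generations thus has exponentially small probability.

Each node has, with probability at least $c$, a child of type $a$ that carries a mark. For large $z$, the event
$$\{Z_{s-1}>z,\ \min_aI_{s,a}<R\}$$
therefore has probability at most $\eta/16$ given the tree down to depth $s-1$. It is determined two generations later. Apply Azuma's inequality to even and odd $s$ separately. Except with exponentially small probability, at most $\eta k/4$ of these events occur. At most $1+3\eta k/8$ depths then have too few marks. ∎

The rate in (b) stays positive as $\epsilon\to0$. Near the edge, almost all long-lived trees are therefore rich.

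### S3. Finite networks follow the kernel

Define the empirical quantities

$$\hat Q_a(\alpha,\alpha')=\frac1{N_0}\sum_{i\in a}x_i(\alpha)x_i(\alpha'),\qquad\hat m_a(\alpha)=\bar u_a(\alpha)+\sum_b\frac{w_{ab}}{N_0}\sum_{j\in b}x_j(\alpha-1).$$

For $t\ge1$, let $\hat Y_a(\alpha)=\hat m_a(\alpha)+V\cdot u_a(\alpha)+\zeta(\alpha)$. Here $V$ is a new standard Gaussian vector, and $\zeta$ is an independent centered Gaussian field with covariance $\sum_b\sigma_{ab}^2\hat Q_b(\alpha-1,\alpha'-1)$. At $t=0$, let the $\hat Y_a$ be independent $\mathcal N(m_a,v_a)$ variables. The symbol $\hat{\mathbb E}$ averages over these auxiliary variables only.

**Lemma 3.** *Fix two input sequences, and draw the network and two initial states. Let $\rho$ be deterministic with $|\rho|\le1$, and let $|\Psi|+|\nabla\Psi|\le Ce^{C(|y|+|y'|)}$. With overwhelming probability, uniformly in the inputs and in $\rho$, the following hold for all states of the two trials.*

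*(a) In the setting of either theorem,*
$$\Big|\frac1{N_0}\sum_{i\in a}\rho(V_i)\Psi\big(y_i(\alpha),y_i(\alpha')\big)-\hat{\mathbb E}\,\rho(V)\Psi\big(\hat Y_a(\alpha),\hat Y_a(\alpha')\big)\Big|\le N^{-1/2+o(1)}.$$

*(b) Under A, B and $\chi\le1$, the mean and variance of $\hat Y_a$ are within $N^{-1/2+o(1)}$ of $m_a$ and $v_a$, and $|\hat Q_a-Q_a|\le N^{-1/2+o(1)}$.*

*Proof.* (a) Orthonormalize the successive activity vectors within each group, adding an arbitrary new direction when a vector is dependent. By (G3), the products of $z$ with these orthonormal vectors are independent standard Gaussian vectors. Collect their $i$th entries, $V_i$, and the two standardized initial values into a vector $g_i$. The $g_i$ are independent standard Gaussian vectors of dimension $\Theta(T)$.

For $i\in a$, $y_i(\alpha)$ is an affine function of $g_i$. Its coefficients have bounded norm and do not depend on $i$. Evaluating these affine functions at a new Gaussian vector gives $\hat Y_a$. It therefore suffices to prove the estimate uniformly over bounded coefficients.

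Truncate to $|g_i|\le C\sqrt T$. With overwhelming probability this changes no summand, and it changes expectations by $O(e^{-cT})$. The summands and their Lipschitz constants in the coefficients are then at most $e^{O(\sqrt T)}=N^{o(1)}$. Hoeffding's inequality on a $1/N$-net of size $N^{O(T)}$ proves (a).

(b) Let $\Delta$ be the bound in (a). The mean and variance follow (4), with an error $O(\Delta)$ at each step. They start at a fixed point that is exponentially stable, uniformly on $\mathcal K$, so they stay within $O(\Delta)$ of it.

Now interpolate linearly between the Gaussian parameters of $Y$ and those of $\hat Y$. The derivative of $\mathbb E\phi(Y)\phi(Y')$ in the covariance is $\mathbb E\phi'(Y)\phi'(Y')\le\langle\phi'^2\rangle_a+O(\Delta)$. Its other derivatives are bounded. Thus the vector $e$ with entries $|\hat Q_a-Q_a|$ satisfies

$$e(\alpha,\alpha')\le(1+C\Delta)\,A\,e(\alpha-1,\alpha'-1)+C\Delta,$$

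and $e\le C\Delta$ when either time is zero. The powers of $A$ are bounded, so $e\le CT\Delta$. ∎

### S4. Lower bounds: proof of Theorem 1(i) and (iii)

Put $k=\lfloor\log n/(h-\delta)\rfloor$ and $J=\lceil n^{1+\delta_1}\rceil$. Choose $\delta_1>0$ so small that, for large $N$,

$$J\le N^{1-\kappa/2},\qquad e^{(h-\delta/2)k}\ge n^{1+2\delta_1}.$$

Draw $J$ independent test trials. We show that their last update contains fresh Gaussian noise that no readout can cancel.

**Step 1: the kernel has few small eigenvalues.** Apply Lemma 1 with $\delta/2$, and consider the $JT$ states with $t\le T-1$. Each state with $t\ge k$ has a window consisting of its last $k$ inputs. Call such a state *bad* if its window starts outside $\Omega_k$ or is near the window of another state.

Use Lemma 1(b) for different trials and Lemma 1(c) for the same trial. A state is bad with probability at most

$$(T+1)e^{-ck}+JTe^{-(h-\delta/2)k}\le n^{-c}.$$

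With probability tending to one, there are $o(J)$ bad states.

If two inputs to group $a$ differ by more than $\eta$, then $|\Gamma_a|\le\Gamma_0<1$. Here the common bias coordinate keeps $\Gamma_a$ away from $-1$. Choose $R$ with $\Gamma_0^{R\eta/2}\le e^{-2h}$.

Take a rich tree and two distinct states that are not bad. If either time is less than $k$, then $K=0$, because $H\ge k-1$. Otherwise the inputs differ by more than $\eta$ at more than $\eta k/2$ depths that carry $R$ marks of every type. In both cases $|K|\le e^{-2hk}$.

Since $JTe^{-2hk}\to0$, the restriction of $K$ to these states is at least half the identity. Set $\gamma=\frac14q_1\mathbb P_1(\text{rich})$. By (6) and interlacing, $Q_1$ has $o(J)$ eigenvalues below $2\gamma$. For small $\epsilon_0$, Lemma 2 gives

$$\gamma\asymp F_\epsilon(k)\ge e^{-\epsilon k}/k.\tag{7}$$

By Lemma 3(b) and a union bound over pairs of trials, $\|\hat Q_1-Q_1\|_{\rm HS}^2\le J^2N^{-1+o(1)}$. This difference has at most $JN^{-\kappa/2+o(1)}\gamma^{-2}$ eigenvalues of modulus above $\gamma$. For small $\epsilon_0$ this is $o(J)$. Weyl's inequality shows that $\hat Q_1$ has $o(J)$ eigenvalues below $\gamma$.

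**Step 2: the last update contains fresh noise.** In group 1, project the $J$ activity vectors at time $T-1$ orthogonally to all earlier ones. Let $G$ be their Gram matrix, divided by $N_0$.

Then $G$ also has $o(J)$ eigenvalues below $\gamma$. Indeed, append to each coefficient vector the coefficients that carry out the projection. This linear map does not decrease norms, and it sends the quadratic form of $G$ to that of $\hat Q_1$.

Condition on the trials, on $V$, and on the products of $z$ with all activity up to time $T-2$. These determine the activity at time $T-1$. By (G3), the rows $y_i=(y_i(\theta_j,T))_{j\le J}$ are now independent Gaussian vectors, with covariance at least $(\min_a\sigma_{a1}^2)G$. On an extended probability space we can write

$$y_i=y_i^0+s\,\Pi_0g_i,\qquad s^2=c\gamma\le1.\tag{8}$$

Here $\Pi_0$ is the spectral projection of $G$ onto $[\gamma,\infty)$. The $g_i$ are independent standard Gaussian vectors, independent of the conditioning and of all the $y_i^0$. With probability tending to one, $\operatorname{tr}\Pi_0\ge J/2$. We work on this event and condition also on the $y_i^0$.

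Let $\xi_i=\phi(y_i)-\mathbb E\phi(y_i)$ and $L_i=\exp\big(4J^{-1}\sum_j|y^0_{ij}|\big)$. For Gaussian $Y$, (G2) gives $\operatorname{Var}\phi(Y)\ge\operatorname{Var}(Y)(\mathbb E\phi'(Y))^2$. Also $\phi'(y)\ge e^{-|y|}/4$. Jensen's inequality, with weights $(\Pi_0)_{jj}/\operatorname{tr}\Pi_0\le2/J$, and (G1) give

$$\mathbb E|\xi_i|^2\ge cs^2J/L_i,\qquad\operatorname{Cov}\xi_i\preceq s^2/16.\tag{9}$$

With overwhelming probability, $|g_i|\le2\sqrt J$ for every $i$. Then $L_i^p\le e^{8p}J^{-1}\sum_je^{4p|y_{ij}|}$. Lemma 3 shows that $N^{-1}\sum_iL_i^p\le C_p$ for each fixed $p$. Markov's and Chebyshev's inequalities for the random sample $I$ give, with probability tending to one,

$$\max_{i\in I}L_i\le n^{\delta_1/2},\qquad\sum_{i\in I}L_i\le Cn.\tag{10}$$

**Step 3: no readout cancels the noise.** Remove repetitions from $I$. Let $\Pi$ project $\mathbb R^J$ orthogonally to the constants, the vector of targets, and the vectors $\mathbb E\phi(y_i)$ for $i\in I$. Its corank is at most $n+2$. The residual vector of any readout has norm at least

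$$X_\beta=\Big|\Pi\sum_{i\in I}\beta_i\xi_i\Big|.$$

By independence, (9) and (10),

$$\mathbb EX_\beta^2=\sum_i\beta_i^2\,\mathbb E|\Pi\xi_i|^2\ge cs^2J\sum_i\beta_i^2/L_i\ge cs^2n^{1+\delta_1/2}|\beta|^2.$$

The variable $X_\beta$ is $s|\beta|/4$-Lipschitz in $(g_i)$. Both $X_\beta$ and $(\mathbb EX_\beta^2)^{1/2}$ are $N$-Lipschitz in $\beta$. Apply (G1) on an $N^{-2}$-net of the unit sphere, of size at most $(3N^2)^n$. With probability tending to one, for all $\beta$,

$$X_\beta\ge(\mathbb EX_\beta^2)^{1/2}-Cs\sqrt n\,(\log N)|\beta|\ge\tfrac12(\mathbb EX_\beta^2)^{1/2}.$$

Cauchy–Schwarz and (10) now show that every readout has test error at least

$$cs^2\sum_i\beta_i^2/L_i\ge cs^2\|\beta\|_1^2/n.\tag{11}$$

**Step 4: from test error to true error.** With probability tending to one over the network and $I$, inequality (11) has conditional probability greater than $1/2$. The minimizer in (3) does not depend on the test trials. By Markov's inequality, its test error is at most $2\mathcal E_n$ with conditional probability at least $1/2$. The two events intersect, so $\mathcal E_n\ge cs^2\|\beta\|_1^2/n$.

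If $\mathcal E_n\le\operatorname{Var}(f)/4$, the readout has standard deviation at least $\frac12\sqrt{\operatorname{Var}f}$. Since $0\le x_i\le1$, this forces $\|\beta\|_1\ge c$. Otherwise the claimed bound is immediate. With (7), this proves (i).

For (iii), include the $n\le J$ training trials in Step 1. In Step 2, reveal them completely and project off their activity up to time $T-1$ as well. The eigenvalue counts are unchanged. The readout is now fixed by the conditioning, so neither $\Pi$ nor a net is needed.

Its residual norm is $s|\beta|/4$-Lipschitz and has second moment at least $cs^2J\sum_i\beta_i^2/L_i$. The moment bounds above give $\max_{i\le N}L_i\le\sqrt J$ and $\sum_{i\le N}L_i\le CN$. Thus (G1) yields (11) with $N$ in place of $n$. Step 4, conditioned also on the training trials, completes the proof. ∎

### S5. Upper bound: proof of Theorem 1(ii)

For a fixed network, regard $x_i=x_i(T)$ as a vector in $L^2(\text{trials})$. Let $D_K$ be the minimum of $N^{-1}\sum_i\operatorname{dist}(x_i,\mathcal U)^2$ over subspaces $\mathcal U$ of dimension at most $K$. The next lemma combines control variates with the standard leave-one-out bound for ridge leverage.

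**Lemma 4.** *If $\bar f=N^{-1}\sum_i\rho_ix_i$ with $|\rho_i|\le B$, then for $n\ge2$,*
$$\mathbb E_I\,\mathcal E_n(\bar f)\le\frac{CB^2}n\Big(D_K+\frac Kn\Big).$$

*Proof.* Put $l=\lfloor n/2\rfloor$, and let $\Pi$ project onto the span of the first $l$ sampled neurons. Approximate $(1-\Pi)\bar f$ by the average of $\rho_i(1-\Pi)x_i$ over the next $l$. The mean-square error is at most $B^2l^{-1}\mathbb E\|(1-\Pi)x\|^2$, where $x$ is sample number $l+1$.

Let $\Sigma_l$ be the sum of $x_i\otimes x_i$ over the first $l$ samples. Since $\|x\|\le1$,
$$1-\Pi\preceq(1+\Sigma_l)^{-1}\preceq2(1+\Sigma_{l+1})^{-1}.$$
Exchangeability gives
$$\mathbb E\|(1-\Pi)x\|^2\le\frac2{l+1}\,\mathbb E\operatorname{tr}\big[\Sigma_{l+1}(1+\Sigma_{l+1})^{-1}\big].$$
The trace over an optimal $\mathcal U$ is at most $K$. The expected trace over its complement is at most $(l+1)D_K$. ∎

**Representing the target.** Write $u_a=(u_0,u')$ and $V=(V_1,V')$. We may assume $u'\ne0$. The vector $u'$ lies on a sphere, so it suffices to treat a spherical harmonic $\mathcal Y$ of degree $l$. Let $\Phi(y)=\mathbb E\phi(m_a+y+\zeta)$, where $\zeta\sim\mathcal N(0,v_a-|u_a|^2)$.

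By the Funk–Hecke formula, averaging $\mathcal Y(V'/|V'|)\Phi(V\cdot u_a)$ over the direction of $V'$ gives $c_l(V_1,|V'|)\,\mathcal Y(u'/|u'|)$. As $|V'|\to0$, the ratio $c_l/|V'|^l$ tends to a nonzero multiple of $\Phi^{(l)}(u_0V_1)$. Since $\Phi$ is not a polynomial, $c_l$ is not identically zero. Weighting by $\operatorname{sign}c_l$ and normalizing produces a bounded function $\rho$ with
$$\mathbb E\,\rho(V)\Phi(V\cdot u_a)=f.$$

Set $\bar f=N_0^{-1}\sum_{i\in a}\rho(V_i)x_i$. Lemma 3 gives $\mathbb E\|\bar f-f\|^2\le N^{-1+o(1)}\le n^{-1-c}$.

**Bounding $D_K$.** Put $k=\lfloor\log n/(h+\delta)\rfloor$. Apply Lemma 1(a), with $\delta/2$, to the last $k$ inputs. It gives $K\le n^{1-c}$ cells.

For two distinct trials in one cell, use (6) and the inequality $1-\prod_j\Gamma_j\le\sum_j(1-\Gamma_j)$, valid for $\Gamma_j\in[-1,1]$. By Lemma 2(a), their final states satisfy
$$q_a-Q_a\le\mathbb P_a(Z_k>0)+Cke^{-ck}.$$

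Take $\mathcal U$ to be spanned by the indicators of the cells. The variance within a cell is half the mean-square difference between two independent trials in it. Lemmas 2 and 3 thus give $\mathbb ED_K\le CF_\epsilon(k)+n^{-c}$. By Lemma 4,
$$\mathbb E\,\mathcal E_n(f)\le\frac Cn\big(F_\epsilon(k)+n^{-c}\big).$$
For small $\epsilon_0$ the second term is absorbed, because $F_\epsilon(k)\ge e^{-\epsilon k}/k$. ∎

### S6. Weak bulk: proof of Theorem 2

**Step 1: a reference kernel.** Fix the network and put $Q^*_{a,0}=0$. Define $Q^*_{a,t}(\theta,\theta')=\mathbb E\phi(Y(\theta))\phi(Y(\theta'))$, where the Gaussian field $Y$ has mean $\hat m_a(\theta,t)$ and covariance
$$u_a(\theta,t)\cdot u_a(\theta',t)+\sum_b\sigma_{ab}^2Q^*_{b,t-1}(\theta,\theta').$$

Because we use the empirical means, their stability plays no role. For small $\sigma_0$, this recursion contracts the diagonal and off-diagonal entries of a pair of trials by a factor $1/2$ in the maximum norm. By Lemma 3(a), for each pair of trials and with overwhelming probability,

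$$|\hat Q_a-Q^*_{a,T}|\le2^{-T}+N^{-1/2+o(1)}.\tag{12}$$

**Step 2: the reference kernel has a rapidly converging expansion.** Fix $p\in(0,1]$. We claim that, for small $\sigma_0$,

$$Q^*_{a,t}=\sum_j\psi_j\otimes\psi_j,\qquad\sum_j\|\psi_j\|_\infty^p\le2B_0,\tag{13}$$

where $B_0$ depends only on $p,d,U$. The estimate is of the kind used for sparse Hermite approximation [19].

Assume (13) at time $t-1$. Then $Y=\hat m_a+\sum_lb_l(\theta)\zeta_l$, with independent standard Gaussian $\zeta_l$. The first $d$ coefficients are the inputs, and $\sum_{l>d}\|b_l\|_\infty^p\le2PB_0\sigma_0^p$. By Parseval's identity, the normalized Hermite coefficients $\psi_\gamma(\theta)$ of $\phi(Y)$ give an expansion of $Q^*_{a,t}$.

Since $|\phi|\le1$ on the strip $|\operatorname{Im}y|\le\pi/2$, we have $|\phi^{(j)}|\le j!$ on the real line. Choose an integer $r>2/p$ and put $\mu_l=\min(\gamma_l,r)$. Gaussian integration by parts gives

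$$\|\psi_\gamma\|_\infty\le|\mu|!\prod_l\|b_l\|_\infty^{\mu_l}\sqrt{(\gamma_l-\mu_l)!/\gamma_l!}.$$

The constant $A_0=1+\sum_{j\ge r}((j-r)!/j!)^{p/2}$ is finite. Split $\mu=(\mu',\mu'')$ after its first $d$ entries. Then $|\mu|!\le2^{|\mu|}(rd)!\,r^{|\mu''|}|\mu''|!/\mu''!$. The multinomial theorem yields

$$\sum_\gamma\|\psi_\gamma\|_\infty^p\le\sum_{\mu:\,\max_l\mu_l\le r}|\mu|!\prod_l\big(A_0\|b_l\|_\infty^p\big)^{\mu_l}\le B_0\sum_{j\ge0}\big(4rA_0PB_0\sigma_0^p\big)^j,$$

where $B_0=(rd)!\sum_{\mu'}(2A_0U^p)^{|\mu'|}$. For small $\sigma_0$ the last series is at most two. This proves (13).

Take $K=\lceil N^{\delta/4}\rceil$, and let $\mathcal U$ be spanned by the $K$ largest functions in (13), over all groups. The remaining trace of the reference kernel is at most $CK^{1-2/p}$, which is at most $C/N$ for small $p$. Replacing $Q^*$ by $\hat Q$ costs at most their difference in trace plus $\sqrt K$ times their Hilbert–Schmidt distance. Hence (12) gives

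$$\mathbb ED_K\le N^{-1/2+\delta/8+o(1)}.\tag{14}$$

**Step 3: a readout that ignores the population state.** Consider a monomial $(u')^\mu$ of degree $l\ge1$. We extract it by differentiating in the input weights, as in [20].

Let $k_\mu$ be the polynomial on $[-1,1]^{d-1}$ that represents $\partial^\mu$ at zero on polynomials of degree at most $\lceil\log^2N\rceil$ in each variable. Its Legendre expansion gives $|k_\mu|\le N^{o(1)}$. Analyticity of $\phi$ in a strip gives geometric polynomial approximation. Hence, uniformly in real $y$,

$$\int k_\mu(V')\,\phi(y+V'\cdot u')\,dV'=(u')^\mu\phi^{(l)}(y)+O(N^{-2}).\tag{15}$$

We use the bias to remove the factor $\phi^{(l)}(y)$. Put
$$R=\tfrac12u_0\sqrt{\delta\log N},\qquad D=\lceil(\log N)^{2/3}\rceil,\qquad\mathcal D=\prod_{j=1}^D(1-\partial^2/j^2).$$
The identity
$$(1-\partial^2/j^2)\operatorname{sech}^{2j}(t/2)=\frac{2j+1}{2j}\operatorname{sech}^{2j+2}(t/2)$$
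shows that $\mathcal D\phi'$ is a probability density proportional to $\operatorname{sech}^{2D+2}(t/2)$. Its derivative of order $l-1$ is at most $(CD)^l\operatorname{sech}^{2D+2}(t/2)$ in modulus.

Let $g$ equal one on $[-R,R]$ and vanish outside $[-R-1,R+1]$, with $0\le g\le1$ and with its first $2D$ derivatives bounded by $(CD)^{2D}$. Set
$$\vartheta=\mathcal D\Big[\frac{(-t)^{l-1}}{(l-1)!}\,g(t)\Big].$$
Then $|\vartheta|\le N^{o(1)}$. Integration by parts gives, for $|y|\le R/2$,

$$\int\vartheta(t)\,\phi^{(l)}(y+t)\,dt=1+O(e^{-DR/3}).\tag{16}$$

Indeed, after moving $\mathcal D$ onto $\phi^{(l)}$, the integral without $g$ equals one. The cutoff affects only $|t|\ge R$, where $|y+t|\ge|t|/2$.

Let $\rho(V)$ be $u_0\vartheta(u_0V_1)k_\mu(V')$ divided by the Gaussian density of $V$, and zero when $V'$ is outside the cube. Then $|\rho|\le B=N^{\delta/8+o(1)}$. The recurrent field $\zeta$ has variance at most $P\sigma_0^2$, and $\hat m_a$ is bounded. For small $\sigma_0$, the event $|\hat m_a+\zeta|>R/2$ therefore has probability $O(1/N)$. By (15) and (16),
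$$\hat{\mathbb E}\,\rho(V)\phi(\hat Y_a)=(u')^\mu+O(N^{-1+o(1)}).$$

Sum over the monomials of $f$, leaving the constant to the intercept. Lemma 3(a) gives a weighted average $\bar f$ of the neurons, with weights $O(B)$, such that $\mathbb E\|\bar f-f\|^2\le B^2N^{-1+o(1)}$. A group's mean rate is already exactly such an average. In both cases, Lemma 4 and (14) give

$$\mathbb E\,\mathcal E_n(f)\le N^{\delta/2+o(1)}\Big(\frac1{n\sqrt N}+\frac1{n^2}+\frac1N\Big)\le N^\delta\big(n^{-2}+N^{-1}\big)$$

for large $N$. ∎
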